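\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\zz}{\bm{z}}
\newcommand{\sss}{\bm{s}}
\newcommand{\rr}{\bm{r}}
\newcommand{\hh}{\bm{h}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\pp}{\bm{p}}
\newcommand{\gv}{\bm{g}}
\renewcommand{\AA}{\bm{A}}
\newcommand{\DD}{\bm{D}}
\newcommand{\II}{\bm{I}}
\newcommand{\LL}{\bm{L}}
\newcommand{\MM}{\bm{M}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\wopt}{\omega_{\mathrm{opt}}}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\begin{document}

\title{The Complexity of Queue-Based Over-Relaxation for the Friedkin-Johnsen Model on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Friedkin-Johnsen equilibria and PageRank vectors are often computed by pushing residuals from a first-in-first-out queue. Over-relaxing the pushes by a factor $\omega$ is faster in experiments, but whether it gives a square-root speed-up has been open, because the queue skips and reorders nodes according to the data. We show that on undirected graphs the answer depends on the stopping rule. Let $m$ be the number of edges and $\kappa$ the inverse spectral gap of the Jacobi iteration. First, with Young's choice of $\omega$, the residual decays at the rate $1-\Omega(\kappa^{-1/2})$ per round until its norm is within a factor $\mathrm{poly}(\kappa)$ of that of the push thresholds. For positive internal opinions, stopping early therefore gives relative error at every node in time $\widetilde O(m\sqrt\kappa)$. Second, for degree-proportional thresholds and opinions in $[-1,1]$, the worst-case time to empty the queue is $\widetilde\Theta(m\kappa/(2-\omega))$ for every $\omega\in[1,2)$. In this setting Young's choice can cost $\Theta(m\kappa^{3/2})$, a factor $\sqrt\kappa$ more than no over-relaxation at all. We also show that the conjectured accelerated local bound for single-source PageRank fails for this algorithm.
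\end{abstract}

\keywords{Opinion dynamics, graph algorithm, local push, successive over-relaxation, lower bound}

\maketitle

\section{Introduction}
In the Friedkin-Johnsen (FJ) model~\cite{FJ90}, each member of a social network repeatedly averages a fixed internal opinion with the opinions expressed by its neighbors. Polarization, disagreement and related measures are functions of the resulting equilibrium, which solves a linear system in the graph Laplacian. On very large networks this system is conveniently solved by local iteration: nodes with a large residual wait in a first-in-first-out (FIFO) queue, and each in turn pushes its residual to its neighbors.

Wang, Zhang and Zhang~\cite{WZZ25} developed this approach for the FJ model and combined it with successive over-relaxation (SOR), which multiplies every push by a factor $\omega\in(1,2)$. They proved that the output has small relative error and observed a speed-up of about three, but gave no running-time bound for $\omega>1$. The same gap exists for PageRank~\cite{CGZYS23}. Bai et al.~\cite{BZYX24} pose it as an open problem: does local SOR replace the condition number $\kappa$ in the running time by $\sqrt\kappa$?

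Neither of the two standard analyses applies. That of push algorithms needs nonnegative residuals, and over-relaxation destroys this property. That of SOR needs a fixed cyclic order, whereas nodes leave the queue and re-enter it at positions that depend on the data.

We analyze the queue directly, on connected undirected graphs. Our contributions are the following.
\begin{itemize}
\item \textbf{The queue accelerates.} For all thresholds, all initial orders and all $\omega\in(1,2)$, we bound the residual by a geometrically decaying term plus a floor proportional to the thresholds (Theorem~\ref{thm:rate}). For Young's $\omega$ the rate is the one that Kahan proved for a fixed order. With a separate stopping tolerance, the loop of~\cite{WZZ25} reaches relative error $\epsilon$ in time $O(m\sqrt{k}\log\frac{n}{\epsilon s_{\min}})$, where $k$ is the degeneracy of the graph and $s_{\min}>0$ is the least internal opinion (Theorem~\ref{thm:fast}).
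\item \textbf{Emptying the queue reverses the gain.} For degree-proportional thresholds and opinions of both signs, the worst-case time until the queue is empty is $\widetilde\Theta(m\kappa/(2-\omega))$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). No $\omega>1$ improves on $\omega=1$, and Young's $\omega$ gives $m\kappa^{3/2}$ instead of $m\kappa^{1/2}$.
\item \textbf{Two bounds fail for nonnegative inputs.} From a single source, over-relaxation can need polynomially more pushes than plain push (Proposition~\ref{prop:tree}). The running-time bound stated in~\cite{WZZ25} for $\omega=1$ fails when the internal opinions span a polynomial range (Appendix~\ref{app:domino}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:existing} describes the algorithm. Section~\ref{sec:accel} proves acceleration, Section~\ref{sec:empty} determines the cost of emptying the queue, and Section~\ref{sec:conclusion} concludes. The paper is theoretical and reports no experiments.

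\section{Related Work}\label{sec:related}
FJ equilibria have been computed with Laplacian solvers~\cite{XBZ21}, forest sampling~\cite{SZ23} and random walks~\cite{NDP24}. Farfan, Ghadiri and Yang~\cite{FGY25} obtain entrywise relative error for symmetric diagonally dominant M-matrices in randomized almost-linear time. We do not improve on such solvers. Our subject is the much simpler queue algorithm, which stores only $O(n)$ numbers besides the graph.

The push method goes back to Andersen, Chung and Lang~\cite{ACL06}. Wu et al.~\cite{WGWZ21} analyzed its FIFO implementation for $\omega=1$ by dividing the run into rounds, as we do. Chen et al.~\cite{CGZYS23} added over-relaxation. Fountoulakis and Yang~\cite{FY22} asked for an accelerated local PageRank algorithm, and such algorithms are now known~\cite{CWY26,Zhou26}. They rely on Laplacian solvers or on constrained momentum steps, and they do not determine the behavior of local SOR.

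For a fixed order, Young~\cite{Young54} found the optimal factor for consistently ordered matrices. Kahan~\cite{Kahan58} showed that the same factor accelerates every Stieltjes matrix in every fixed order; see~\cite[Chapter~4]{Varga00}. This is the result closest to Theorem~\ref{thm:rate}. The view of SOR as a damped wave equation is due to Garabedian~\cite{Gar56}, and the reflection about a mean in Lemma~\ref{lem:wave} is familiar from quantum walks~\cite{Sze04}. The new step is Lemma~\ref{lem:queue}, which makes this view available for a data-dependent schedule.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Vectors and matrices are set in bold, and $\one$ is the all-ones vector. Absolute values and inequalities of vectors are taken entrywise. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms of the graph size, of the accuracy and, for relative error, of $s_{\min}$.

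\subsection{Graphs and Related Matrices}
Let $\calG=(V,E)$ be a connected simple undirected graph with $n\ge2$ nodes and $m$ edges. It is unweighted unless we say otherwise. Let $\AA=(a_{uv})$ be its adjacency matrix, $N_v$ the set of neighbors of $v$, and $d_v=\sum_u a_{uv}$. With $\DD=\mathrm{diag}(d_v)$ and $\LL=\DD-\AA$, put
\[
\lambda_v=1+d_v,\quad \Lam=\II+\DD,\quad \MM=\II+\LL=\Lam-\AA .
\]
Let $\mu<1$ be the spectral radius of $\Lam^{-1}\AA$, and let $\kappa=1/(1-\mu)$. We use the norms
\[
\|\yy\|^2=\sum_v\lambda_vy_v^2,\qquad \|\rr\|_*^2=\sum_v r_v^2/\lambda_v .
\]
They satisfy $\|\AA\yy\|_*\le\mu\|\yy\|$ and $\rr^\top\MM^{-1}\rr\le\kappa\|\rr\|_*^2$.

The \emph{degeneracy} $k$ is the largest minimum degree of a subgraph. It can be computed in linear time and is at most $\min\{d_{\max},\sqrt{2m}\}$. The next lemma is of a type known for sparse graphs~\cite{BGK15}. It implies $\mu\ge1/2$.

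\begin{lemma}\label{lem:kappa}
$1+2m/n\le\kappa\le 2k+2$.
\end{lemma}
\begin{proof}
We have $\kappa=\max_{\xx\ne\zero}\xx^\top\Lam\xx/\xx^\top\MM\xx$, and $\xx=\one$ gives the lower bound. Put $K=2k+2$ and orient the edges so that at most $k$ leave each node. For an edge $u\to v$ we have $x_v^2\le K(x_u-x_v)^2+\frac{K}{K-1}x_u^2$. Hence
\begin{align*}
\xx^\top\Lam\xx&=\xx^\top\xx+\sum_{u\to v}(x_u^2+x_v^2)\\
&\le K\xx^\top\LL\xx+\Big(1+2k+\frac{k}{K-1}\Big)\xx^\top\xx,
\end{align*}
which is at most $K\xx^\top\MM\xx$.
\end{proof}

\subsection{Friedkin-Johnsen Model}
For internal opinions $\sss$, the equilibrium is $\zz=\MM^{-1}\sss$. The matrix $\MM^{-1}$ is nonnegative and $\MM^{-1}\one=\one$. Opinions are usually scaled to $[0,1]$ or to $[-1,1]$. An estimate $\hat\zz$ has residual $\rr=\sss-\MM\hat\zz$, so $\zz-\hat\zz=\MM^{-1}\rr$. As observed in~\cite{WZZ25}, for $\sss\ge\zero$ this gives
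\begin{equation}\label{eq:cert}
|\rr|\le\epsilon\sss\quad\Longrightarrow\quad|\hat\zz-\zz|\le\epsilon\zz .
\end{equation}

\section{Existing Algorithms}\label{sec:existing}

\subsection{Algorithm Based on a Queue}
Algorithm~\ref{alg:queue} is local SOR with a threshold vector $\hh\ge\zero$. It maintains $\rr=\sss-\MM\hat\zz$. The algorithm \textsc{BoundLocalIterSOR} of~\cite{WZZ25} is the case $\hh=\epsilon\sss$ with all nodes in the initial queue. The PageRank literature uses thresholds proportional to the diagonal, $\hh=\tau\Lam\one$, which we call \emph{degree-proportional}.

\begin{algorithm}[t]
\caption{$\textsc{QueueSOR}(\calG,\sss,\hh,\omega)$}\label{alg:queue}
\Input{Graph $\calG$, opinions $\sss$, thresholds $\hh$, factor $\omega$}
\Output{Estimate $\hat\zz$}
$\hat\zz=\zero$; $\rr=\sss$\\
$Q=$ a queue of distinct nodes containing every $v$ with $|r_v|>h_v$\\
\While{$Q\ne\emptyset$}{
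 $v=Q.\mathrm{pop}()$\\
 $p=\omega r_v/\lambda_v$; $\hat z_v=\hat z_v+p$\\
 \For{$u\in N_v$}{
  $r_u=r_u+a_{uv}\,p$\\
  \lIf{$|r_u|>h_u$ and $u\notin Q$}{$Q.\mathrm{append}(u)$}
 }
 $r_v=(1-\omega)r_v$\\
 \lIf{$|r_v|>h_v$}{$Q.\mathrm{append}(v)$}
}
\Return $\hat\zz$
\end{algorithm}

One pass through the loop is a \emph{push} at $v$ of \emph{size} $p$, and it costs $1+|N_v|$. A residual may fall below its threshold while the node waits. The \emph{plain} version pushes such a node anyway, as in~\cite{WZZ25}. The \emph{guarded} version discards it. We treat both.

Round $1$ pops the initial queue, and round $t+1$ pops the nodes appended in round $t$. A node is popped at most once per round, and rounds after termination are empty. Let $\rr^{(t)}$ be the residual after round $t$. Let $\pp^{(t)}$ be the vector of push sizes in round $t$, with zeros at nodes that are not pushed.

\begin{lemma}\label{lem:res}
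For $\omega\ge1$ and $t\ge0$, both versions satisfy
\[
\|\rr^{(t)}\|_*\le2\|\pp^{(t+1)}\|+\|\hh\|_* .
\]
\end{lemma}
\begin{proof}
Write $\pp=\pp^{(t+1)}$. Between passes, every node outside $Q$ has $|r_v|\le h_v$. A node in $Q$ has $|r_v|\le\max\{\lambda_v|p_v|,h_v\}$ when it is popped, and its residual has changed by at most $(\AA|\pp|)_v$ since the round began. Thus $|\rr^{(t)}|\le\Lam|\pp|+\AA|\pp|+\hh$.
\end{proof}

\subsection{Algorithm Based on a Fixed Order}
Classical SOR pushes all nodes in the same order in every round. For $\omega\in(1,2)$ put $\beta=\omega-1$, and define the possibly complex numbers $\rho_\pm$ by
\begin{equation}\label{eq:roots}
\rho_++\rho_-=\omega\mu,\qquad\rho_+\rho_-=\beta .
\end{equation}
Let $\rho=\max|\rho_\pm|$. Young's factor is $\wopt=2/(1+\sqrt{1-\mu^2})$, and $2-\wopt=\Theta(\kappa^{-1/2})$.

If $\omega\ge\wopt$, that is, if $\omega\mu\le2\sqrt\beta$, then $\rho=\sqrt\beta$. Otherwise both roots lie in $(\beta,1)$, and $(1-\rho_+)(1-\rho_-)=\omega/\kappa$. In all cases $\rho<1$ and
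\begin{equation}\label{eq:gap}
\frac1{1-\rho}\le\max\Big\{\frac{2-\omega}{\omega}\,\kappa,\ \frac2{2-\omega}\Big\}.
\end{equation}
Kahan's theorem says that for $\omega=\wopt$ one round in any fixed order has spectral radius at most $\rho=\sqrt{\wopt-1}$. We do not use it. Table~\ref{tab:comp} compares the bounds that we prove for the queue.

\begin{table}[htb]
\caption{Worst-case time to reach $|\rr|\le\tau\Lam\one$ with the plain queue, for opinions in $[-1,1]$.}\label{tab:comp}
\centering
\begin{tabular}{llc}
\toprule
Factor & Stopping rule & Time\\
\midrule
$1$ & queue is empty & $\widetilde\Theta(m\kappa)$\\
$\omega\in(1,2)$ & queue is empty & $\widetilde\Theta(m\kappa/(2-\omega))$\\
$\wopt$ & queue is empty & $\widetilde\Theta(m\kappa^{3/2})$\\
$\wopt$ & lower thresholds, stop early & $\widetilde O(m\kappa^{1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Acceleration of Local Iteration}\label{sec:accel}
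In this section $\omega\in(1,2)$, and every statement covers both versions. Up to Theorem~\ref{thm:rate} we use only that $\Lam$ is a positive diagonal matrix, that $\AA$ is symmetric, nonnegative and irreducible with zero diagonal, and that $1/2\le\mu<1$. Weighted graphs and PageRank systems with $\mu\ge 1/2$ are therefore included.

Choose a Perron vector $\bm\phi>\zero$ with $\AA\bm\phi=\mu\Lam\bm\phi$. Replace $a_{uv},\lambda_v,s_v,h_v$ by $\phi_u\phi_va_{uv},\ \phi_v^2\lambda_v,\ \phi_vs_v,\ \phi_vh_v$. This multiplies each residual $r_v$ by $\phi_v$ and divides each push at $v$ by $\phi_v$. The queue, the value $\mu$ and the norms of residuals, thresholds and pushes do not change. Up to Theorem~\ref{thm:rate} we may therefore assume
\begin{equation}\label{eq:normal}
\sum_u a_{uv}=\mu\lambda_v\qquad\text{for all }v .
\end{equation}

\subsection{Structure of the Queue}
We follow the push sizes rather than the error. At any moment let $y_v$ be the size of the latest push at $v$. We set $y_v=0$ initially, and also whenever $v$ is discarded. Define
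\[
g_v=\frac{\omega h_v}{\beta\lambda_v},\qquad \Gamma=\|\gv\|=\frac{\omega}{\beta}\|\hh\|_* .
\]
The next lemma says that $\yy$ itself obeys the homogeneous SOR rule, and that neighbors take turns, up to errors of the order of $\gv$.

\begin{lemma}\label{lem:queue}
(a) Between passes, every $v\notin Q$ has $|y_v|\le g_v$.

(b) Let $v$ be popped in a round $t\ge2$, let $\yy$ be the vector just before, and let $y_v'$ be the new value. Every neighbor $u$ either has been popped more recently than $v$ or satisfies $|y_u|\le g_u$. Moreover, with $y_v^\circ=-\beta y_v+\omega(\AA\yy)_v/\lambda_v$,
\[
|y_v'-y_v^\circ|\le3g_v+2(\AA\gv)_v/\lambda_v .
\]
\end{lemma}
\begin{proof}
(a) A push of size $y_v$ leaves the residual $-\beta\lambda_vy_v/\omega$ at $v$. If $|y_v|>g_v$, then $v$ is appended at once and stays in $Q$ until $y_v$ is next set.

(b) Let $w$ be the node whose push appended $v$; possibly $w=v$. Let $U$ be the set of nodes that were ahead of $v$ at that moment. Between that push and the present pop, exactly the nodes of $U$ are popped, once each. We have $w\notin U$, since a node is re-appended only after its neighbors have been examined.

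A node $u\notin U\cup\{v,w\}$ was outside $Q$ just before $w$ was popped, and $y_u$ has not changed since. So $|y_u|\le g_u$ by (a), which proves the first claim.

If $w=v$, the residual at the present pop is
\[
r_v=-\beta\lambda_vy_v/\omega+\sum_{u\in U}a_{uv}y_u .
\]
If $w\ne v$, then $v$ was outside $Q$ just before $w$ was popped. Hence $\beta\lambda_v|y_v|/\omega\le h_v$, and
\[
r_v=r'+\sum_{u\in U\cup\{w\}}a_{uv}y_u\qquad\text{with }|r'|\le h_v .
\]
In both cases $|r_v-\lambda_vy_v^\circ/\omega|\le2h_v+(\AA\gv)_v$. Finally, $y_v'=\omega r_v/\lambda_v$ unless $v$ is discarded, in which case the two differ by at most $\omega h_v/\lambda_v$. The bound follows from $\omega h_v/\lambda_v\le g_v$.
\end{proof}

\subsection{Wave Interpretation}
For real $x,x'$ define
\[
H(x,x')=\tfrac12|x-\rho_+x'|^2+\tfrac12|x-\rho_-x'|^2\le2(x^2+x'^2).
\]
The \emph{energy} of an edge $\{u,v\}$ is $a_{uv}H(y_u,y_v)$, where $u$ is the endpoint popped more recently. It is zero if neither endpoint has been popped. Let $\Phi$ be the total energy. We show that a pop damps the waves on the incident edges and then reflects them. Put
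\[
\ell_v=\Big(\sum_ua_{uv}g_u^2\Big)^{1/2},\qquad\eta_v=3\sqrt{\lambda_v}\,g_v+4\ell_v .
\]
By~\eqref{eq:normal}, $\sum_v\ell_v^2\le\Gamma^2$, and hence $\sum_v\eta_v^2\le49\Gamma^2$.

\begin{lemma}\label{lem:wave}
Let $v$ be popped in a round $t\ge2$. Let $X_v^2$ and $X_v'^2$ be the total energy of the edges at $v$ before and after this pass. Then
\begin{align}
X_v'&\le\rho X_v+\eta_v,\label{eq:damp}\\
\sqrt{\lambda_v}\,|y_v'|&\le\beta\sqrt{\lambda_v}\,|y_v|+3X_v+2\eta_v.\label{eq:vel}
\end{align}
\end{lemma}
\begin{proof}
Let $J^2=\sum_ua_{uv}H(y_u,y_v)$. Its terms agree with those of $X_v^2$, except for neighbors $u$ that were not popped more recently than $v$. These have $|y_u|\le g_u$ by Lemma~\ref{lem:queue}, and so
\[
|y_u-\rho_\pm y_v|\le|y_u|+|y_v|\le|y_v-\rho_\pm y_u|+2g_u .
\]
The triangle inequality gives $J\le X_v+2\ell_v$.

For each neighbor $u$ and each sign, define
\[
b_{u,\pm}=\rho_\pm(y_u-\rho_\mp y_v)=\rho_\pm y_u-\beta y_v ,
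\]
and give this number the weight $a_{uv}/2$. The weighted $2$-norm of $b$ is at most $\rho J$, and the total weight is $\mu\lambda_v$. By~\eqref{eq:roots}, the weighted mean of $b$ is
\[
\bar b=\frac{\omega(\AA\yy)_v}{2\lambda_v}-\beta y_v .
\]
Consequently
\begin{equation}\label{eq:reflect}
y_v^\circ=\beta y_v+2\bar b,\qquad y_v^\circ-\rho_\pm y_u=2\bar b-b_{u,\pm}.
\end{equation}
The map $b\mapsto2\bar b-b$ preserves the weighted norm. Therefore
\[
\sum_ua_{uv}H(y_v^\circ,y_u)\le\rho^2J^2 .
\]
By Lemma~\ref{lem:queue} and the Cauchy-Schwarz inequality,
\[
\sqrt{\lambda_v}\,|y_v'-y_v^\circ|\le3\sqrt{\lambda_v}\,g_v+2\ell_v .
\]
After the pass, $v$ is the more recent endpoint of all its edges. So $X_v'\le\rho J+3\sqrt{\lambda_v}\,g_v+2\ell_v$, which gives~\eqref{eq:damp}. Since $\mu\ge1/2$, we also have $2\sqrt{\lambda_v}\,|\bar b|\le2J/\sqrt\mu\le3J$. The first identity in~\eqref{eq:reflect} now gives~\eqref{eq:vel}.
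\end{proof}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:rate}
Let $\omega\in(1,2)$ and $0<\delta\le(1-\rho)/2$. For every $\sss\in\mathbb R^n$, every $\hh\ge\zero$, every initial queue and every $t\ge0$, both versions of Algorithm~\ref{alg:queue} satisfy
\[
\|\rr^{(t)}\|_*\le\frac{100}{\delta^{5/2}}\Big((\rho+\delta)^t\,\|\sss\|_*+\frac{2\|\hh\|_*}{\omega-1}\Big).
\]
\end{theorem}
\begin{proof}
Put $\gamma=\rho+\delta\le1-\delta$ and $R=\|\sss\|_*$. Let $\Phi_t$ and $Y_t$ be the values of $\Phi$ and $\|\yy\|$ after round $t$.

\emph{The first round.} Each pop in round $1$ satisfies
\[
\lambda_v|y_v|/\omega\le|s_v|+\sum_{u\text{ popped earlier}}a_{uv}|y_u| .
\]
Multiply by $|y_v|$ and sum over $v$. Each edge occurs at most once, so $Y_1^2/\omega\le RY_1+\mu Y_1^2/2$. Since $\omega\mu\le2\rho$, we have $1/\omega-\mu/2\ge\delta$. Thus $Y_1\le R/\delta$ and $\Phi_1\le2Y_1^2\le2R^2/\delta^2$.

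\emph{Decay of the energy.} Let $t\ge2$, and let $\Sigma_t$ be the sum of $X_v^2$ over the pops of round $t$. By~\eqref{eq:damp} and the Cauchy-Schwarz inequality,
\[
X_v'^2\le(\rho+\delta)(\rho X_v^2+\eta_v^2/\delta)\le\gamma^2X_v^2+\eta_v^2/\delta .
\]
A pass changes only the energies of the edges at the popped node. Summing over the round gives
\begin{equation}\label{eq:round}
\Phi_t\le\Phi_{t-1}-(1-\gamma^2)\Sigma_t+49\Gamma^2/\delta .
\end{equation}
If an endpoint of an edge is popped in round $t$, the first such pop counts in $\Sigma_t$ the energy that the edge had when the round began. Every other edge has both endpoints outside $Q$ when the round begins. By Lemma~\ref{lem:queue}(a), these other edges carry total energy at most $2\Gamma^2$. So $\Sigma_t\ge\Phi_{t-1}-2\Gamma^2$, and~\eqref{eq:round} yields $\Phi_t\le\gamma^2\Phi_{t-1}+51\Gamma^2/\delta$. Since $1-\gamma^2\ge\delta$, for all $t\ge1$ we obtain
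\[
\Phi_t\le(2\gamma^{2t-2}R^2+51\Gamma^2)/\delta^2 .
\]
Using~\eqref{eq:round} again, now with $\Phi_t\ge0$, we find for $t\ge2$ that
\[
\sqrt{\Sigma_t}\le10\,\delta^{-3/2}(\gamma^{t-2}R+\Gamma).
\]

\emph{Decay of the pushes.} Apply~\eqref{eq:vel} to the nodes popped in round $t\ge2$, and Lemma~\ref{lem:queue}(a) to the others. As $\beta\le\rho$,
\begin{align*}
Y_t&\le\beta Y_{t-1}+3\sqrt{\Sigma_t}+15\Gamma\\
&\le\rho Y_{t-1}+45\,\delta^{-3/2}(\gamma^{t-2}R+\Gamma).
\end{align*}
Because $\rho+\delta=\gamma$, induction gives $Y_t\le45\,\delta^{-5/2}(\gamma^{t-1}R+\Gamma)$ for all $t\ge1$. Lemma~\ref{lem:res} gives $\|\rr^{(t)}\|_*\le2Y_{t+1}+\Gamma$, and the theorem follows.
\end{proof}

For $\omega=\wopt$ the base $\rho$ cannot be lowered. Take a cycle in its natural order with $\hh=\zero$. The size $p_j$ of the $j$-th push obeys $p_j=\rho p_{j-1}+\rho p_{j-n+1}-\rho^2p_{j-n}$. This has the solution $p_j=\rho^{j/(n-1)}$, which a suitable $\sss$ realizes.

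\subsection{Fast Algorithm with Two Tolerances}
By Theorem~\ref{thm:rate}, it suffices to push with a smaller tolerance than the one we require, and to stop without waiting for the queue to empty. Dividing the thresholds by $\mathrm{poly}(n)$ in this way gives the last row of Table~\ref{tab:comp}. Algorithm~\ref{alg:two} does the same for relative error.

\begin{algorithm}[t]
\caption{$\textsc{TwoToleranceSOR}(\calG,\sss,\epsilon,K)$}\label{alg:two}
\Input{Graph $\calG$, opinions $\sss\in(0,1]^n$, error $\epsilon\in(0,1)$, bound $K$}
\Output{Estimate $\hat\zz$}
$\omega=1+(1-K^{-1/2})^2$; $\epsilon'=\epsilon s_{\min}/(3200K^2n)$\\
Run $\textsc{QueueSOR}(\calG,\sss,\epsilon'\sss,\omega)$ until a round ends with $|\rr|\le\epsilon\sss$\\
\Return $\hat\zz$
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $\sss\in(0,1]^n$ and $\max\{4,\kappa\}\le K\le2n$; for example, $K=2k+2$. Then Algorithm~\ref{alg:two} returns $\hat\zz$ with $|\hat\zz-\zz|\le\epsilon\zz$ in time
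\[
O\Big(m\sqrt K\,\log\frac{n}{\epsilon s_{\min}}\Big).
\]
\end{theorem}
\begin{proof}
We have $2\sqrt\beta/\omega=1-1/(K\omega)\ge\mu$, so $\rho=\sqrt\beta=1-K^{-1/2}$. Take $\delta=K^{-1/2}/2$. Since $K\ge4$, we have $\beta\ge1/4$ and $100\delta^{-5/2}\le200K^2$. Also $\lambda_v\le n$ and $\|\sss\|_*\le\sqrt n$. Theorem~\ref{thm:rate} gives
\[
|r_v^{(t)}|\le\sqrt n\,\|\rr^{(t)}\|_*\le200K^2n\,(e^{-\delta t}+8\epsilon').
\]
This is at most $\epsilon s_{\min}$ once $t\ge2\sqrt K\ln(400K^2n/(\epsilon s_{\min}))$. Each round costs $O(m)$, and~\eqref{eq:cert} gives the error bound.
\end{proof}

\textbf{Choice of $\omega$.} For $\omega=1.5$ and $\kappa\ge12$, the bound~\eqref{eq:gap} equals $\kappa/3$, against $\kappa$ as $\omega\to1$. This is consistent with the threefold speed-up reported in~\cite{WZZ25}.

\section{Cost of Emptying the Queue}\label{sec:empty}
We now let Algorithm~\ref{alg:queue} run to completion, with thresholds $\hh=\tau\Lam\one$ for some $\tau>0$.

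\subsection{Upper Bound}
We use the classical potential $F=\rr^\top\MM^{-1}\rr$. Put $\sigma=(2-\omega)/\omega$. A push of size $p$ at $v$ lowers $F$ by
\begin{equation}\label{eq:drop}
2pr_v-\lambda_vp^2=\sigma\lambda_vp^2 .
\end{equation}

\begin{theorem}\label{thm:upper}
For $\omega\in[1,2)$, $\sss\in\mathbb R^n$ and $\hh=\tau\Lam\one$, both versions of Algorithm~\ref{alg:queue} terminate in time
\[
O\Big(\frac{m\kappa}{2-\omega}\,\log\Big(2+\frac{\|\sss\|_*}{\|\hh\|_*}\Big)\Big).
\]
\end{theorem}
\begin{proof}
Let $F_t$ be the potential after round $t$, so that $F_t\le\kappa\|\rr^{(t)}\|_*^2$. If $F_t>4\kappa\|\hh\|_*^2$, Lemma~\ref{lem:res} gives $\|\pp^{(t+1)}\|\ge\|\rr^{(t)}\|_*/4$. Then $F_{t+1}\le(1-\sigma/(16\kappa))F_t$ by~\eqref{eq:drop}. So $F_{t_0}\le4\kappa\|\hh\|_*^2$ for some
\[
t_0=O\big(\kappa\sigma^{-1}\log(2+\|\sss\|_*/\|\hh\|_*)\big),
\]
and the first $t_0+1$ rounds cost $O(m)$ each.

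Let $c_t$ be the sum of $\lambda_v$ over the nodes pushed in round $t\ge2$. Each such node exceeded its threshold when it was appended in round $t-1$. Hence
\[
\tau\lambda_v\le\lambda_v|p_v^{(t)}|+\big(\AA|\pp^{(t)}|+\AA|\pp^{(t-1)}|\big)_v ,
\]
and so $\tau\sqrt{c_t}\le2\|\pp^{(t)}\|+\|\pp^{(t-1)}\|$. By~\eqref{eq:drop},
\[
\sum_{t\ge t_0+2}c_t\le\frac9{\tau^2}\sum_{t>t_0}\|\pp^{(t)}\|^2\le\frac{9F_{t_0}}{\sigma\tau^2}\le\frac{36\kappa(n+2m)}{\sigma}.
\]
The cost of discarding a node is charged to the step that appended it.
\end{proof}

\subsection{Lower Bound}
The factor $1/(2-\omega)$ is necessary. In our construction a pulse travels around a long ring whose nodes are otherwise below their thresholds. Side nodes attached to the ring overshoot back and forth, so they are pushed in every round. The pulse returns just often enough to sustain them, and they in turn keep it from gathering speed.

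\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $q_0$ with the following property. For every $\omega\in[1,2)$ and every integer $q\ge q_0$, there are
\begin{itemize}
\item a connected unweighted graph with $\kappa=\Theta(q)$,
\item opinions $\sss\in[-1,1]^n$ and thresholds $\hh=\tau\Lam\one$ with $\|\sss\|_*=O(\|\hh\|_*)$, and
\item an initial queue consisting of the nodes with $|s_v|>h_v$,
\end{itemize}
on which the plain version takes time at least $c\,m\kappa/(2-\omega)$. The same holds for the guarded version if edge weights are allowed. All implied constants are absolute.
\end{theorem}
\begin{proof}
Steps 1--5 treat $\omega\ge\omega_0$, for a constant $\omega_0<2$ fixed in Step~3. Step~6 treats the remaining values.

\emph{Step 1: the graph.} Let $N$ be the least even integer with $\theta:=\beta^N\le1/2$. Then $\theta>\beta^2/2$ and $N=\Theta(1/(2-\omega))$, and we may assume $N\ge4$. For $i\in\mathbb Z/N\mathbb Z$, take independent sets $C_i$ of size $4q$ and $B_i$ of size $q$. Join $C_i$ completely to $C_{i+1}$ and to $B_i$, and put $B=\bigcup_iB_i$.

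The diagonal entries are $\lambda_C=9q+1$ and $\lambda_B=4q+1$. Hence $\kappa=\Theta(q)$, and pushing all of $B$ costs at least $m/5$. Put $\chi=4q/\lambda_B$, so that $0\le q(1-\chi)\le1$.

\emph{Step 2: a slowly decaying orbit.} Ignore the queue for the moment, and consider the following schedule. At stage $t\in\mathbb Z$, push the batch $C_t$ and then the batch $B$. Each batch is an independent set, so the order inside it does not matter. We look for $\zeta\in(0,1)$ and $Z>0$ such that
\begin{itemize}
\item each node of $C_t$ makes a push of size $\zeta^t$ at stage $t$;
\item each node of $B_t$ makes a push of size $Z\zeta^t(-\beta)^j$ at stage $t+j$, for $0\le j<N$.
\end{itemize}
These sizes determine all residuals: $r_v$ equals $-\beta\lambda_v/\omega$ times the latest push at $v$, plus the pushes of its neighbors since then. They form an SOR trajectory exactly when each size equals $\omega r_v/\lambda_v$ at the time of the push.

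For $B_t$ and $j\ge1$ this is automatic. With $\xi=\zeta^N$, the condition for $j=0$ and the condition for $C_t$ read
\begin{align*}
Z\xi&=Z\theta+\omega\chi\xi,\\
\lambda_C(\xi+\beta)/\omega&=4q(\zeta+\xi/\zeta)+qZ(1-\theta)/\omega .
\end{align*}
We therefore set $Z=\omega\chi\xi/(\xi-\theta)$, and we need a zero of
\[
f(\xi)=\frac{\lambda_C(\xi+\beta)}{\omega}-4q\Big(\zeta+\frac\xi\zeta\Big)-q\chi\,\frac{\xi(1-\theta)}{\xi-\theta}.
\]
Now $f(1)=1+q(1-\chi)\in[1,2]$. For $\xi=1-u>\theta$ with $u\ge0$, the last fraction is at least $1$. Also $\zeta+\xi/\zeta\ge2\sqrt\xi\ge2-u-u^2$ and $\lambda_C/\omega\ge9q/2$. Hence
\[
f(1-u)\le2-qu/2+4qu^2 .
\]
For $q>128$ this is negative at $u=8/q$. So $f$ has a zero $\xi\in(1-8/q,1)$, which we fix. With $T=N\lfloor q/80\rfloor$, we have $\zeta^t\ge0.9$ for all $t\le T$.

\emph{Step 3: the residuals on the orbit.} Write $o(1)$ for quantities that tend to $0$ as $q\to\infty$ and $\omega\to2$, uniformly over the stages considered. We have $\theta=1/2+o(1)$, $Z=4+o(1)$, and $\zeta^j=1+o(1)$ for $|j|\le N$.

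Follow a node of $C_t$ from stage $t$ to stage $t+N$, and measure its residual in units of $q\zeta^t$. Its own push leaves $-4.5+o(1)$. Each of the batches $C_{t+1}$ and $C_{t+N-1}$ adds $4+o(1)$. By the end of stage $t+j$, the nodes of $B_t$ have added
\[
Z\big(1-(-\beta)^{j+1}\big)/\omega=2\big(1-(-\beta)^{j+1}\big)+o(1).
\]
Up to $o(1)$, the residual is therefore as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Moment & Residual\\
\midrule
after its own push & $-4.5$\\
end of stage $t$ & $-0.5$\\
from then to the end of stage $t+N-2$ & in $[-0.5,\,3.5]$\\
after the batch $C_{t+N-1}$ & $6.5$\\
end of stage $t+N-1$ & $4.5$\\
\bottomrule
\end{tabular}
\end{center}
During any one batch this residual moves monotonically. In the same units, the threshold of the node is $(9+o(1))\tau/\zeta^t$. For $-N\le t\le T$, and up to $o(1)$, it lies in $[5.4,\,6]$ if $\tau=0.6$, and in $[3.78,\,4.2]$ if $\tau=0.42$.

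Just before and just after each of its pushes at stages $t,\dots,t+N-1$, a node of $B_t$ has a residual of absolute value at least
\[
\lambda_BZ\theta\zeta^t/\omega\ge(0.9-o(1))\lambda_B .
\]
This exceeds its threshold for both values of $\tau$. Fix $q_0$ and $\omega_0$ so that the $o(1)$ terms affect none of these comparisons with thresholds.

\emph{Step 4: the plain version follows the orbit.} Take $\tau=0.6$. Let $\sss$ be the residual on the orbit just after the batch $C_0$ of stage $0$. The nodes above their thresholds are those of $B\cup C_1$, and we queue $B$ before $C_1$.

We claim that for $1\le t\le T$, round $t$ pops $B$ and then $C_t$, with the push sizes of the orbit. Suppose that round $t$ starts on the orbit with this queue. While $B$ is pushed, each of its nodes is re-appended. The nodes of $C_t$ are already in $Q$, and all other ring nodes stay below their thresholds. While $C_t$ is pushed, none of its nodes is re-appended, because $4.5<5.4$. The class $C_{t-1}$ stays below its threshold. The class $C_{t+1}$ rises to $6.5>6$ and is appended behind $B$. This proves the claim by induction.

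The time is thus at least $Tm/5=\Omega(m\kappa/(2-\omega))$. All entries of $\sss$ are $O(q)$, so $\|\sss\|_*=O(\|\hh\|_*)$. Dividing $\sss$ and $\tau$ by a common factor brings $\sss$ into $[-1,1]^n$ and does not change the queue.

\emph{Step 5: the guarded version.} Replace each $C_i$ and each $B_i$ by a single node. Give the ring edges weight $4q$ and the side edges weight $q$. Then $\lambda_C$ is unchanged and $\lambda_B=q+1$. The row sums of $\Lam^{-1}\AA$ show that $\kappa=\Theta(q)$. Steps 2 and 3 hold with $\chi=q/\lambda_B$.

Take $\tau=0.42$ and start at the same moment of the orbit. The nodes above their thresholds are $B,C_1,C_0$, and we queue them in this order. Suppose that round $t\le T$ starts with the queue $B,C_t,C_{t-1}$. The nodes of $B$ are pushed and re-appended, and they append no ring node. The node $C_t$ has residual $4.5>4.2$, so it is pushed, and it appends $C_{t+1}$ and then itself. The node $C_{t-1}$ now has residual $3.5<3.78$ and is discarded. So the run again follows the orbit for $T$ rounds, each of cost $\Omega(m)$.

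\emph{Step 6: $\omega<\omega_0$.} Take the complete graph on $n=q$ nodes, with $\sss=\one$ and $\hh=\one/2$. Here $\kappa=\lambda_v=n$, $\zz=\one$, and initially $F=n$. By~\eqref{eq:cert}, the sizes of all pushes sum to at least $n/2$. By~\eqref{eq:drop}, their squares sum to at most $1/\sigma$. So either version makes at least $\sigma n^2/4$ pushes, each of cost $n$. Since $\sigma$ is bounded below by a constant, the time is $\Omega(m\kappa/(2-\omega))$.
\end{proof}

\begin{corollary}\label{cor:young}
There are unweighted graphs with arbitrarily large $\kappa$, opinions in $[-1,1]$, degree-proportional thresholds and initial queues for which the plain version takes time $\Theta(m\kappa^{3/2})$ with $\omega=\wopt$, and time $O(m\kappa)$ with $\omega=1$.
\end{corollary}
\begin{proof}
In the graph of Step~1, the Perron vector is constant on $B$ and on its complement. So $\mu$ depends on $q$ but not on $N$. We may thus choose $q$ large, then take $\omega=\wopt\ge\omega_0$, and then choose $N$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the two bounds.
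\end{proof}

The signs in Theorem~\ref{thm:lower} can be traded for a warm start. Take positive opinions with $\epsilon\sss=\hh$ and choose the initial estimate so that it has the residual constructed above; the run is then the same.

Bai et al.~\cite{BZYX24} ask whether local SOR on a Stieltjes system ends within $\widetilde O(\sqrt\kappa/\bar\gamma)$ rounds, where $\bar\gamma$ is the average fraction of the residual's $\ell_1$ mass that is pushed in a round. In each of our $T$ rounds this fraction is $\Omega(1)$. Their bound is therefore false for signed right-hand sides, even at $\omega=\wopt$. Theorem~\ref{thm:fast} shows that $\widetilde O(\sqrt\kappa)$ rounds do suffice once the stopping rule is changed.

\subsection{A Single Source}
For single-source PageRank with teleportation probability $\alpha$ and tolerance $\tau$, plain push takes time $O(1/(\alpha\tau))$~\cite{ACL06}. The accelerated target is $\widetilde O(1/(\sqrt\alpha\,\tau))$~\cite{FY22,BZYX24}. Local SOR misses it for a simpler reason.

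\begin{proposition}\label{prop:tree}
Fix $d\ge3$, $\lambda>d$ and $\omega\in(1,2)$. Take a sufficiently deep complete rooted tree whose inner nodes have degree $d$ and diagonal entry $\lambda$. Let $\sss$ be the indicator of the root, and let the initial queue contain only the root. As $\tau\to0$, both versions make $\Omega(\tau^{-b})$ pushes, where $b=\ln(d-1)/\ln(\lambda/\omega)$.
\end{proposition}
\begin{proof}
We show by induction that, as long as $(\omega/\lambda)^j>\tau\lambda$, each inner node at depth $j$ is popped and has residual $(\omega/\lambda)^j$ at its first pop. It receives this amount from the first push of its parent, and it is then appended ahead of the parent. Its children are not yet in $Q$, so its residual does not change while it waits. There are at least $(d-1)^j$ nodes at depth $j$.
\end{proof}

In the FJ model $\lambda=d+1$, so for every $\omega>1$ a large enough $d$ gives $b>1$. For PageRank the matrix is $\DD/(1-\alpha)-\AA$. With $d=3$ and $\omega=\wopt$, the exponent $b$ tends to $\ln2/\ln1.5>1.7$ as $\alpha\to0$. For fixed small $\alpha$, over-relaxation thus raises the cost from $O(\tau^{-1})$ to $\Omega(\tau^{-1.7})$.

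\section{Conclusion}\label{sec:conclusion}
On undirected graphs, the FIFO queue preserves the square-root acceleration of SOR while the residual is well above the thresholds. Near the thresholds it can lock into a slow periodic schedule. For signed inputs and degree-proportional thresholds, this makes the worst-case time $\widetilde\Theta(m\kappa/(2-\omega))$. Separating the push tolerance from the stopping tolerance avoids the slow phase.

Two questions remain. We do not know whether the $m\kappa^{3/2}$ behavior can arise from nonnegative opinions and a zero initial estimate. We also make no claim for directed graphs, where SOR with $\omega>1$ may diverge even in a fixed order~\cite{GK11}.

\appendix
\section{Thresholds Proportional to the Opinions}\label{app:domino}
For $\omega=1$ and $\hh=\epsilon\sss$, the running time stated in~\cite{WZZ25} is $O(d_{\max}m\log\frac{d_{\max}\bar s}{\epsilon s_{\min}})$, where $\bar s$ is the mean opinion. Its proof assumes that raising thresholds cannot increase the running time. On the following instances the stated bound would be $O(n\log n)$.

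\begin{proposition}
There are arbitrarily large connected graphs of bounded degree, and opinions in $[n^{-O(1)},1]$, on which Algorithm~\ref{alg:queue} with $\omega=1$, $\hh=0.4\sss$ and a suitable ordering of $V$ as initial queue makes $\Omega(n^2/\log n)$ pushes.
\end{proposition}
\begin{proof}
Let $N$ be a large power of two. Take a complete binary tree with leaves $u_1,\dots,u_N$, and attach $100$ new leaves to each $u_i$. The resulting tree $W$ has diameter $\ell=2\log_2N+2$. Add a path $v_1,\dots,v_N$ and the edges $\{u_i,v_i\}$. Then $n=\Theta(N)$ and all $\lambda_v\le103$. Give the path opinion $1$, and give $W$ the opinion $\eta=103^{-\ell-2}$. The initial queue starts with $v_1,\dots,v_N$.

Residuals stay nonnegative, so $\hat\zz\le\zz\le\one$ throughout. Each new leaf at $u_i$ has equilibrium opinion $(\eta+z_{u_i})/2$. The equation at $u_i$ therefore gives $53z_{u_i}\le2+51\eta$. Hence $u_i$ adds less than $1/15$ to the residual of $v_i$ during the whole run.

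In round $1$, the pushes at $v_1,\dots,v_{N-1}$ have size $1/3$, and the push at $v_N$ has size $4/9>0.4$. So $v_{N-1}$ is re-appended. For $i\le N-2$, the residual of $v_i$ then stays in $[1/3,\,0.4)$ until one of its neighbors on the path is pushed a second time. That push has size greater than $0.1$, and so it appends $v_i$. By induction, the second push at $v_{N-j}$ occurs in round $j+1$, for $1\le j<N$.

Suppose that a neighbor of $u\in W$ makes a push of size $p>\eta$. Then $u$ is pushed later in the same round or in the next one, with size at least $p/103$. Apply this along paths in $W$, starting from the second push at $v_{N-j}$. Every node of $W$ is then pushed in one of the rounds $j+1,\dots,j+\ell+2$. There are $\Omega(N/\ell)$ disjoint intervals of this kind, and $|W|=\Theta(N)$.
\end{proof}

On these instances the degeneracy is bounded, so Algorithm~\ref{alg:two} takes time $O(n\log n)$.

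\end{document}
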